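# Entanglement testing with a single tensor power: an elementary proof of the generalised quantum Sanov's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few asymptotic tasks in entanglement theory are described by a single-copy formula. Lami, Berta, and Regula found two that are. For every finite-dimensional bipartite state, the false positive exponent of entanglement testing and the error exponent of distillation under non-entangling operations both equal the reverse relative entropy of entanglement. We give an elementary proof of this theorem, including its strong converse and its axiomatic form. Achievability follows from a first-order optimality condition, an induction on the number of copies, and a dimension count. Apart from linear algebra and calculus, the proof uses only the i.i.d. strong converse of quantum Stein's lemma and the separability threshold of isotropic states. The test is an explicit projector. In entanglement testing, both of its errors decay exponentially at every rate below the optimal one.

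## I. Introduction

Entanglement has to be certified and purified before it can be used. Both tasks become easier when many copies of a state are available, so their ultimate performance is an asymptotic matter. The formulas that describe it usually involve a limit over the number of copies and are hard to evaluate.

An exception is the generalised quantum Sanov's theorem of Lami, Berta, and Regula [1], which followed partial results of Hayashi and Ito [2]. It gives a single-letter formula for the rate at which the probability of overlooking entanglement can be suppressed. The difficulty is that one test must recognise every separable state, however strongly that state is correlated across the copies.

The known proofs control these correlations with substantial tools. The original one establishes a classical theorem through the blurring lemma [3], smooth entropies, and the method of types. It then lifts that theorem by means of a minimax theorem for measured relative entropies, Piani's faithfulness result [4], and measurements on blocks of growing size. Hayashi's proof [5], which needs a weaker compatibility assumption, rests on a large deviation theorem for quantum empirical distributions. Lami's extension to two composite hypotheses [6] again combines block measurements with blurring. Bergh and LaRacuente [7] treat correlated null hypotheses through de Finetti measures and weak Schur sampling.

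Here we show that a single inequality about many-copy separable states is enough. If an operator $X$ is close to the identity, then the largest expectation value of $X^{\otimes n}$ on separable states is the $n$-th power of its single-copy value. We construct a test whose false negative outcome is dominated by a multiple of one such tensor power. The argument needs no classical theorem, no permutation symmetry, and no blocking.

## II. Testing and distilling entanglement

### A. The testing problem

All Hilbert spaces are finite dimensional. Logarithms are natural, with $-\log 0=+\infty$; changing the base rescales all exponents and entropies alike.

A source emits either $\rho_{AB}^{\otimes n}$ or an unknown member of the set $\mathcal S_n$ of states that are separable across $A^n:B^n$. A test is an operator $0\le M\le \mathbb 1$, associated with the verdict 'separable'. When the false negative probability may not exceed $\varepsilon$, the smallest false positive probability is

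$$
p_n(\varepsilon):=\min\big\{\operatorname{Tr}M\rho^{\otimes n}\ :\ 0\le M\le\mathbb 1,\ \ \operatorname{Tr}(\mathbb 1-M)\sigma_n\le\varepsilon\ \ \forall\,\sigma_n\in\mathcal S_n\big\}. \tag{1}
$$

The Sanov exponent is

$$
\mathrm{Sanov}(\rho\|\mathcal S):=\lim_{\varepsilon\to0}\liminf_{n\to\infty}-\tfrac1n\log p_n(\varepsilon).
$$

### B. The distillation problem

A channel is non-entangling if it maps separable states to separable states. Let $\Phi_m$ be the projector onto $m\ge1$ copies of $(|00\rangle+|11\rangle)/\sqrt2$. Let $\varepsilon_{n,m}$ be the smallest infidelity $1-\operatorname{Tr}\Phi_m\Lambda(\rho^{\otimes n})$ attainable with a non-entangling channel $\Lambda$. The distillation error exponents are

$$
E^{(m)}_{d,\rm err}(\rho):=\liminf_{n\to\infty}-\tfrac1n\log\varepsilon_{n,m},\qquad E_{d,\rm err}(\rho):=\lim_{m\to\infty}E^{(m)}_{d,\rm err}(\rho).
$$

### C. Relating the two problems

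The two tasks are equivalent for every number of copies. This correspondence goes back to [8, 9] and underlies [1, Lemma 1]. We include its proof in Supplementary Note A.

**Lemma 1.** *For all $n,m\ge1$, we have $\varepsilon_{n,m}=p_n(2^{-m})$.*

## III. The generalised quantum Sanov's theorem

Write $D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho)$, with value $+\infty$ unless $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$. The reverse relative entropy of entanglement [10] is $D(\mathcal S\|\rho):=\min_{\sigma\in\mathcal S_1}D(\sigma\|\rho)$.

**Theorem 2.** *For every finite-dimensional state $\rho=\rho_{AB}$, every $\varepsilon\in(0,1)$, and every $m\ge1$,*

$$
\lim_{n\to\infty}-\tfrac1n\log p_n(\varepsilon)=D(\mathcal S\|\rho)=E^{(m)}_{d,\rm err}(\rho). \tag{2}
$$

*In particular, $\mathrm{Sanov}(\rho\|\mathcal S)=D(\mathcal S\|\rho)=E_{d,\rm err}(\rho)$. Moreover, for every $\kappa<D(\mathcal S\|\rho)$ there is $c>0$ such that $p_n(e^{-cn})\le e^{-\kappa n}$ for all large $n$.*

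Equation (2) is the main result of [1] in its strong converse form. The state $\rho$ may have any rank, and the exponent may be infinite. Theorem 6 below gives the version for general sets of free states.

The last assertion is a by-product of our proof. By Lemma 1, it means that every error exponent below $D(\mathcal S\|\rho)$ can be attained while distilling $\lfloor cn\rfloor$ maximally entangled pairs, that is, at a positive yield.

## IV. Discussion

The Rényi versions of $D(\mathcal S\|\rho)$ of order below one are not additive, and [1] identified this as the obstacle to a Chernoff-type proof. A related obstacle affects the framework of Fang, Fawzi, and Fawzi [11]. They require maximal expectation values to be submultiplicative on all tensor products of positive operators, which fails for separable states.

Both obstacles can be avoided because the Sanov exponent is determined by Chernoff bounds with an arbitrarily small parameter. The operators in those bounds are close to the identity, and there multiplicativity does hold. The argument does not determine the optimal trade-off between the two error exponents, and we do not treat the doubly composite problem of [6].

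## V. Methods

This section lists the assumptions and explains the construction and its origins. The complete proofs are in the Supplementary Information.

### A. Assumptions on the free states

Let $d=\dim\mathcal H$, and let $\mathcal F_n$ be a set of 'free' states on $\mathcal H^{\otimes n}$ for each $n$. The Brandão–Plenio axioms [12] are the following.

1. Each $\mathcal F_n$ is closed and convex.
2. $\mathcal F_1$ contains a full-rank state $\sigma_0$.
3. Discarding the last copy of a free state gives a free state.
4. Tensor products of free states are free.
5. Permuting the copies of a free state gives a free state.

The general quantum theorem of [1] assumes these together with an Axiom 6′. It asks that for each $k$ there be $r_k\in(0,1]$ with the following property. If the first $k$ copies of a free state are measured with $\big(\frac{\mathbb 1+Z}2,\frac{\mathbb 1-Z}2\big)$, where $Z=Z^\dagger$ and $\|Z\|_\infty\le r_k$, then the remaining copies are free for either outcome.

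We need only three consequences of these axioms.

- **(C1)** $\mathcal F_1$ is non-empty, compact, and convex, and $\sigma^{\otimes n}\in\mathcal F_n$ for all $\sigma\in\mathcal F_1$.
- **(C2)** The first-copy marginal of every state in $\mathcal F_n$ lies in $\mathcal F_1$.
- **(C3)** There is $r\in(0,1]$ such that, for all Hermitian $X$ on $\mathcal H$ with $\|X-\mathbb 1\|_\infty\le r$, all $n\ge1$, and all $\sigma\in\mathcal F_{n+1}$, the operator $\operatorname{Tr}_1[(X\otimes\mathbb 1^{\otimes n})\sigma]$ is a non-negative multiple of a state in $\mathcal F_n$.

Indeed, (C1) follows from Axioms 1, 2, and 4, (C2) follows from Axiom 3, and (C3) is Axiom 6′ for $k=1$.

### B. The commuting case as a guide

Suppose that $\rho$ and a minimiser $\omega$ in $D:=\min_{\sigma\in\mathcal F_1}D(\sigma\|\rho)$ commute and have full rank. Optimality of $\omega$ gives $\operatorname{Tr}\sigma(\log\omega-\log\rho)\ge D$ for all $\sigma\in\mathcal F_1$. This is Csiszár's inequality for information projections [13].

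For small $s>0$, the operator $X=\rho^s\omega^{-s}$ is therefore close to the identity, with expectation value at most $1-sD+O(s^2)$ on $\mathcal F_1$. Conditioning on one copy at a time extends this bound to $X^{\otimes n}$. Markov's inequality then controls the false negatives of the likelihood ratio test between $\omega^{\otimes n}$ and $\rho^{\otimes n}$.

Conditioning on compatible measurements is Piani's idea [4]. Its combination with the optimality condition is modelled on the adversarial Stein's lemma of Brandão, Harrow, Lee, and Peres [14]. Those works use the compatible measurements to perform the discrimination, and so arrive at measured relative entropies. We use them only to estimate the error of a different, collective measurement.

### C. Removing commutativity

In general we take $X=\rho^{s/2}\omega^{-s}\rho^{s/2}$, an ordering suggested by the Frank–Lieb variational formula for sandwiched Rényi divergences [15]. We replace the likelihood ratio test by one built from intersections of spectral subspaces of $\rho^{\otimes n}$ and $\omega^{\otimes n}$.

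Tests built from the two spectral decompositions appear in the proofs of Stein's lemma by Bjelaković and Siegmund-Schultze [16] and by Li [17]. Paying a factor for the number of distinct eigenvalues is familiar from pinching [18]. What matters in our version, Lemma 5, is that Markov's inequality survives as an operator inequality. It thus applies to all free states at once.

---

# Supplementary Information

## A. Proof of Lemma 1

We use two standard facts [19]. Every separable state $\sigma$ satisfies $\operatorname{Tr}\Phi_m\sigma\le2^{-m}$. The isotropic state $f\Phi_m+(1-f)\frac{\mathbb 1-\Phi_m}{4^m-1}$ is separable for $0\le f\le2^{-m}$.

If $\Lambda$ is non-entangling, the first fact shows that $M=\mathbb 1-\Lambda^\dagger(\Phi_m)$ is feasible in (1) for $\varepsilon=2^{-m}$. Conversely, if $M$ is feasible, the second fact shows that the channel

$$
\Lambda(Z)=\operatorname{Tr}[(\mathbb 1-M)Z]\,\Phi_m+\operatorname{Tr}[MZ]\,\frac{\mathbb 1-\Phi_m}{4^m-1}
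$$

is non-entangling. In both cases the infidelity of $\Lambda$ equals $\operatorname{Tr}M\rho^{\otimes n}$. ∎

## B. Three elementary lemmas

We set $D(\mathcal F\|\rho):=\min_{\sigma\in\mathcal F_1}D(\sigma\|\rho)$. We use the formula defining $D$ for unnormalised positive operators as well.

### 1. The single-copy operator

**Lemma 3.** *Let $\mathcal F_1$ be a non-empty compact convex set of states, $\rho$ a state, $\lambda<D(\mathcal F\|\rho)$, and $r>0$. There are a positive definite operator $\tilde\rho\ge\rho$, a full-rank state $\omega$, and $s>0$ such that $X:=\tilde\rho^{\,s/2}\omega^{-s}\tilde\rho^{\,s/2}$ satisfies*

$$
\|X-\mathbb 1\|_\infty\le r,\qquad \operatorname{Tr}X\sigma\le e^{-s\lambda}\quad\forall\,\sigma\in\mathcal F_1. \tag{3}
$$

**Proof.** As $\delta\downarrow0$, the continuous functions

$$
g_\delta(\sigma):=D(\sigma\|\rho+\delta\mathbb 1)-\log(1+d\delta)
$$

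increase pointwise to $D(\sigma\|\rho)$. The nested open sets $\{g_\delta>\lambda\}$ thus cover $\mathcal F_1$. By compactness, we can fix $\delta>0$ such that $g_\delta>\lambda$ on all of $\mathcal F_1$.

Put $\tilde\rho:=\rho+\delta\mathbb 1$, and let $\tau$ minimise the smooth function $\sigma\mapsto D(\sigma+\delta\mathbb 1\|\tilde\rho)$ over $\mathcal F_1$. Define

$$
\omega:=\frac{\tau+\delta\mathbb 1}{1+d\delta},\qquad L:=\log\omega-\log\tilde\rho .
$$

For $\sigma\in\mathcal F_1$, the derivative of that function at $\tau$ in the traceless direction $\sigma-\tau$ is $\operatorname{Tr}(\sigma-\tau)L$. It is non-negative because $\mathcal F_1$ is convex. Using also $\operatorname{Tr}\tau\log(\tau+\delta\mathbb 1)\ge\operatorname{Tr}\tau\log\tau$, we get

$$
\operatorname{Tr}\sigma L\ \ge\ \operatorname{Tr}\tau L\ \ge\ g_\delta(\tau)\ >\ \lambda\qquad\forall\,\sigma\in\mathcal F_1 .
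$$

As $s\to0$, we have $X=\mathbb 1-sL+O(s^2)$ in operator norm. For small enough $s>0$, it follows that $\|X-\mathbb 1\|_\infty\le r$ and that, uniformly on $\mathcal F_1$,

$$
\operatorname{Tr}X\sigma\le1-s\,g_\delta(\tau)+O(s^2)\le1-s\lambda\le e^{-s\lambda}. \qquad ∎
$$

### 2. Multiplicativity near the identity

**Lemma 4.** *Assume (C2) and (C3). Let $X$ be Hermitian, with $\|X-\mathbb 1\|_\infty\le r$ and $\operatorname{Tr}X\sigma\le b$ for all $\sigma\in\mathcal F_1$. Then $\operatorname{Tr}X^{\otimes n}\sigma_n\le b^n$ for all $n$ and all $\sigma_n\in\mathcal F_n$.*

**Proof.** The case $n=1$ is the hypothesis. For $\sigma\in\mathcal F_{n+1}$, (C3) gives $\operatorname{Tr}_1[(X\otimes\mathbb 1^{\otimes n})\sigma]=t\sigma'$ with $t\ge0$ and $\sigma'\in\mathcal F_n$. Taking the trace and using (C2) shows that $t\le b$. By induction, $\operatorname{Tr}X^{\otimes(n+1)}\sigma=t\operatorname{Tr}X^{\otimes n}\sigma'\le b^{n+1}$. ∎

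### 3. A test from dimension counting

**Lemma 5.** *Let $R$ be positive definite with $v$ distinct eigenvalues, let $S$ be a full-rank state on the same space, and let $\mu,s>0$. There is a projector $M$ such that*

$$
\operatorname{Tr}MR\le\frac v\mu,\qquad \mathbb 1-M\le v\,\mu^s\,R^{s/2}S^{-s}R^{s/2}. \tag{4}
$$

**Proof.** For each eigenvalue $a$ of $R$, let $E_a$ be its eigenspace. Let $V_a\subseteq E_a$ consist of the vectors orthogonal to every eigenvector of $S$ with eigenvalue greater than $\mu a$. The projectors $\Pi_a$ onto the spaces $V_a$ are mutually orthogonal, so $M:=\mathbb 1-\sum_a\Pi_a$ is a projector.

Since $\operatorname{Tr}S=1$, at most $1/(\mu a)$ eigenvalues of $S$, counted with multiplicity, exceed $\mu a$. Thus $V_a$ is cut out of $E_a$ by at most $1/(\mu a)$ linear equations, and

$$
\operatorname{Tr}MR=\sum_a a\,(\dim E_a-\dim V_a)\le \frac v\mu .
$$

Now put $Y:=S^{s/2}R^{-s/2}$. Every $\psi\in V_a$ satisfies

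$$
\|Y\psi\|=a^{-s/2}\|S^{s/2}\psi\|\le\mu^{s/2}\|\psi\|.
$$

Hence $\|Y\Pi_a\|_\infty^2\le\mu^s$, that is, $Y\Pi_aY^\dagger\le\mu^s\mathbb 1$. Multiplying by $Y^{-1}$ on the left and by its adjoint on the right gives $\Pi_a\le\mu^sR^{s/2}S^{-s}R^{s/2}$. Summing over $a$ completes the proof. ∎

## C. Proof of the generalised quantum Sanov's theorem

From now on, $p_n(\varepsilon)$ is defined by (1) with $\mathcal F_n$ in place of $\mathcal S_n$. The hypothesis testing relative entropy is

$$
D_H^\varepsilon(\sigma\|\rho):=-\log\min\{\operatorname{Tr}M\rho:\ 0\le M\le\mathbb 1,\ \operatorname{Tr}(\mathbb 1-M)\sigma\le\varepsilon\},
$$

and $D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n}):=\inf_{\sigma_n\in\mathcal F_n}D_H^\varepsilon(\sigma_n\|\rho^{\otimes n})$. The i.i.d. strong converse of Ogawa and Nagaoka [20] states that, for all states $\sigma,\rho$ and all $\varepsilon\in(0,1)$,

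$$
\limsup_{n\to\infty}\tfrac1nD_H^\varepsilon(\sigma^{\otimes n}\|\rho^{\otimes n})\le D(\sigma\|\rho). \tag{5}
$$

**Theorem 6.** *Let $\mathcal H$ be finite dimensional, and let $(\mathcal F_n)_n$ satisfy (C1)–(C3), as is the case under Axioms 1–5 and 6′. For every state $\rho$ and every $\varepsilon\in(0,1)$,*

$$
\lim_{n\to\infty}-\tfrac1n\log p_n(\varepsilon)=\lim_{n\to\infty}\tfrac1nD_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})=D(\mathcal F\|\rho). \tag{6}
$$

*Moreover, for every $\kappa<D(\mathcal F\|\rho)$ there is $c>0$ such that $p_n(e^{-cn})\le e^{-\kappa n}$ for all large $n$.*

We first deduce the statement about entanglement.

**Proof of Theorem 2.** Separable states clearly satisfy (C1) and (C2). For (C3), let $\mathcal C$ be the convex cone generated by the operators $P_A\otimes Q_B$ with $P,Q\ge0$. The map $\sigma\mapsto\operatorname{Tr}_{A_1B_1}[(P\otimes Q\otimes\mathbb 1)\sigma]$ sends a product state across $A^{n+1}:B^{n+1}$ to a product of positive semi-definite operators. By linearity, every $X\in\mathcal C$ has the property required in (C3).

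It remains to check the well-known fact that $\mathcal C$ contains a neighbourhood of $\mathbb 1$ (see [21] for a quantitative version). Choose a basis of the Hermitian operators on $AB$ made of products of projectors, $G_j=P_j\otimes Q_j$. Both $\mathbb 1+G_j$ and

$$
\mathbb 1-G_j=(\mathbb 1-P_j)\otimes\mathbb 1+P_j\otimes(\mathbb 1-Q_j)
$$

lie in $\mathcal C$, and the convex hull of all these operators is a neighbourhood of $\mathbb 1$. Theorem 6 and Lemma 1 now give all the claims. ∎

**Proof of Theorem 6.** *Converse.* For every $\sigma\in\mathcal F_1$, the definitions and (C1) give

$$
-\log p_n(\varepsilon)\le D_H^\varepsilon(\mathcal F_n\|\rho^{\otimes n})\le D_H^\varepsilon(\sigma^{\otimes n}\|\rho^{\otimes n}). \tag{7}
$$

By (5), both sequences in (6) have limit superior at most $D(\mathcal F\|\rho)$.

*Achievability.* Fix real numbers $\kappa<\lambda<D(\mathcal F\|\rho)$. Take $\tilde\rho,\omega,s,X$ from Lemma 3, with $r$ as in (C3). Apply Lemma 5 to

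$$
R=\tilde\rho^{\otimes n},\qquad S=\omega^{\otimes n},\qquad \mu=e^{n\kappa}.
$$

Here $R\ge\rho^{\otimes n}$, $v\le(n+1)^d$, and $R^{s/2}S^{-s}R^{s/2}=X^{\otimes n}$. We obtain a projector $M_n$ with

$$
\operatorname{Tr}M_n\rho^{\otimes n}\le(n+1)^de^{-n\kappa},\qquad \mathbb 1-M_n\le(n+1)^de^{ns\kappa}X^{\otimes n}. \tag{8}
$$

By (3) and Lemma 4, the second inequality gives

$$
\operatorname{Tr}(\mathbb 1-M_n)\sigma_n\le(n+1)^de^{-ns(\lambda-\kappa)}\qquad\forall\,\sigma_n\in\mathcal F_n. \tag{9}
$$

The right-hand side tends to zero, so $M_n$ is feasible for all large $n$, and $\liminf_n-\frac1n\log p_n(\varepsilon)\ge\kappa$. Letting $\kappa\uparrow D(\mathcal F\|\rho)$ and using (7) proves (6), also when $D(\mathcal F\|\rho)=\infty$.

For the last assertion, use (8) and (9) with some $\kappa'\in(\kappa,\lambda)$ in place of $\kappa$, and take $0<c<s(\lambda-\kappa')$. ∎

## D. Additional consequences

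The proof of the main theorem is complete and does not depend on this note.

### 1. Regularised Rényi divergences

For $\alpha\in(0,1)$, let $D_\alpha(\sigma\|\rho)=\frac1{\alpha-1}\log\operatorname{Tr}\sigma^\alpha\rho^{1-\alpha}$. The exponential decay in Theorem 6 yields the continuity that the Rényi approach discussed in [1, 2] would need. The counterpart with the two arguments exchanged is due to Grinko and Lami [22].

**Corollary 7.** *Under the assumptions of Theorem 6,*

$$
\lim_{\alpha\to1^-}\liminf_{n\to\infty}\frac1n\inf_{\sigma_n\in\mathcal F_n}D_\alpha(\sigma_n\|\rho^{\otimes n})=D(\mathcal F\|\rho).
$$

**Proof.** The upper bound follows from $D_\alpha\le D$ by taking $\sigma_n=\sigma^{\otimes n}$. For the lower bound, take $\kappa$ and $c$ as in Theorem 6. Measurements cannot increase $D_\alpha$ [23]. Applying this to the optimal test for $p_n(e^{-cn})$ gives, for large $n$ and all $\sigma_n\in\mathcal F_n$,

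$$
\operatorname{Tr}\sigma_n^\alpha(\rho^{\otimes n})^{1-\alpha}\le e^{-n(1-\alpha)\kappa}+e^{-n\alpha c}.
$$

The limit inferior is thus at least $\min\{\kappa,\frac{\alpha c}{1-\alpha}\}$. Let $\alpha\to1^-$ and then $\kappa\uparrow D(\mathcal F\|\rho)$. ∎

### 2. Faithfulness in place of compatibility

The intermediate classical theorem of [1] replaces Axiom 6′ by a different assumption.

6. If $\lim_k\frac1k\min_{\gamma\in\mathcal F_k}D(\zeta^{\otimes k}\|\gamma)=0$ for a state $\zeta$, then $\zeta\in\mathcal F_1$.

Our test also works under this assumption, even for quantum states, although we then obtain no decay rate for the false negatives. We need one more tool, the quantum de Finetti theorem [24]. It states that if $\gamma_k$ are permutation-invariant states with $\operatorname{Tr}_{k+1}\gamma_{k+1}=\gamma_k$ for all $k$, then $\gamma_k=\int\xi^{\otimes k}\,d\nu(\xi)$ for a single probability measure $\nu$ on states.

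De Finetti measures are applied to composite testing in [7], and we claim no priority for the next statement. Adding noise in order to invoke Axiom 6 follows the strategy of [1], with the copy-by-copy noise of [6].

**Proposition 8.** *For finite-dimensional $\mathcal H$, equation (6) also holds under Axioms 1–6. If all free states are diagonal in the tensor powers of one basis, then Axiom 6 is needed only for diagonal $\zeta$.*

**Proof.** The converse and the construction leading to (8) use only (C1), with $r=1$, say. We must show that $\sup_{\sigma_n\in\mathcal F_n}\operatorname{Tr}(\mathbb 1-M_n)\sigma_n\to0$.

Put $H:=-\frac1s\log X$. By (3) and Jensen's inequality, $\operatorname{Tr}\sigma H\ge\lambda$ on $\mathcal F_1$. Let $\bar H_n=\frac1n\sum_iH_i$, where $H_i$ is $H$ acting on copy $i$, so that $X^{\otimes n}=e^{-ns\bar H_n}$. Fix $\theta\in(\kappa,\lambda)$, and let $Q_n$ be the spectral projector of $\bar H_n$ for $(-\infty,\theta]$.

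Every $N\ge0$ and every projector $Q$ satisfy $N\le2QNQ+2(\mathbb 1-Q)N(\mathbb 1-Q)$. Hence (8) gives

$$
\mathbb 1-M_n\le2Q_n+2(n+1)^de^{-ns(\theta-\kappa)}\mathbb 1 .
$$

It therefore suffices to rule out that $\operatorname{Tr}Q_n\sigma_n\ge\eta>0$ for some $\sigma_n\in\mathcal F_n$ and infinitely many $n$.

Suppose that such states exist. By Axioms 1 and 5, we may take them permutation invariant. By a diagonal argument, along a subsequence their $k$-copy marginals converge for every $k$. The limits $\gamma_k$ are free by Axioms 1 and 3, and the de Finetti theorem gives $\gamma_k=\int\xi^{\otimes k}d\nu(\xi)$. In the diagonal case, the classical de Finetti theorem provides such a $\nu$ supported on diagonal states.

Let $\zeta\in\operatorname{supp}\nu$ and $t\in(0,1)$. Since $\sigma_0>0$, the set $U:=\{\xi:(1-t)\xi+t\sigma_0>(1-t)\zeta\}$ is an open neighbourhood of $\zeta$, so $\nu(U)>0$. By Axioms 1–5, replacing each copy independently by $\sigma_0$ with probability $t$ preserves $\mathcal F_k$. Therefore

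$$
\mathcal F_k\ni\gamma_k':=\int\big((1-t)\xi+t\sigma_0\big)^{\otimes k}d\nu(\xi)\ \ge\ \nu(U)(1-t)^k\zeta^{\otimes k}.
$$

Operator monotonicity of the logarithm yields $D(\zeta^{\otimes k}\|\gamma_k')\le-\log\nu(U)-k\log(1-t)$. Divide by $k$, let $k\to\infty$, and then let $t\to0$. Axiom 6 gives $\zeta\in\mathcal F_1$, so $\operatorname{supp}\nu\subseteq\mathcal F_1$.

Finally, in the expansion of $\bar H_n^{\,k}$ for fixed $k$, all but a fraction $O(1/n)$ of the terms act on $k$ distinct copies. Along our subsequence,

$$
\operatorname{Tr}\sigma_n\bar H_n^{\,k}\longrightarrow\operatorname{Tr}\gamma_kH^{\otimes k}=\int(\operatorname{Tr}\xi H)^k\,d\nu(\xi).
$$

On a bounded interval, convergence of moments implies weak convergence. The distribution of $\bar H_n$ in the state $\sigma_n$ thus converges to that of $\operatorname{Tr}\xi H$ under $\nu$, which is supported in $[\lambda,\infty)$. Since $\theta<\lambda$, we get $\operatorname{Tr}Q_n\sigma_n\to0$ along the subsequence, a contradiction. ∎
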